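# A Short Proof of Uniqueness for Tensor-Based Blind System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boussé, Debals, and De Lathauwer showed that a finite impulse response system with low-rank tensorized coefficients is determined by its noiseless outputs, up to scaling and permutation of the inputs. The number of inputs, the system order, and the rank bound are given. Three matrices must have full column rank: the coefficient matrix, a matrix of delayed inputs, and a matrix built from minors of the factors. The original argument passes through a block-Toeplitz factorization lemma and the uniqueness theory of coupled block term decompositions. We prove the full theorem without either. Two candidate decompositions differ by a single change of basis. The delay structure makes it block diagonal with equal blocks, and the rank bound makes that block a scaled permutation. Only uniqueness of rank factorizations and the Cauchy–Binet formula are needed.**

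***Index Terms*—Blind system identification, block-Toeplitz matrix, compound matrix, tensor decomposition, uniqueness**

## I. Introduction

Blind system identification (BSI) asks for the coefficients and inputs of a system of which only the outputs are observed. Without prior information the answer is ambiguous, since the inputs can be mixed and the mixing undone in the coefficients. For finite impulse response (FIR) systems with many outputs, Boussé, Debals, and De Lathauwer [1] remove this ambiguity by assuming that each coefficient vector is a vectorized low-rank tensor. Their principal uniqueness result, [1, Theorem 5], combines this assumption with the block-Toeplitz structure of the inputs.

The proof in [1] reduces the theorem to earlier work. A lemma of Sørensen, Van Eeghem, and De Lathauwer [2] deconvolves the data. The deconvolved data are then rewritten as a coupled block term decomposition (BTD) [3], to which a uniqueness theorem from [2], [4] is applied.

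In this paper we give a direct proof. Instead of reconstructing the system from the data, we compare two decompositions and determine the one matrix that relates them. The underlying ideas have a history. Shift invariance is the basis of the deconvolution methods of Liu and Xu [5] and of van der Veen, Talwar, and Paulraj [6]. Testing mixtures for low rank by means of minors is due to Jiang and Sidiropoulos [7]. We use the compound matrix form of that test given by Domanov and De Lathauwer [8]; block term versions appear in [4], [9]. Our contribution is the shorter route, in which both ideas act on the same matrix and the intermediate decompositions disappear.

The rest of this section fixes notation and recalls two textbook facts. Section II reproves the two theorems of [1] that ignore the delay structure. Section III, which does not depend on Section II-B, proves the main theorem and compares the proofs. Section IV gives two applications.

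### A. Notation and definitions

We work over $\mathbb K=\mathbb R$ or $\mathbb C$. The symbols $\circ$, $\otimes$, and $\odot$ stand for the outer, Kronecker, and Khatri–Rao (columnwise Kronecker) products, and $\mathbf 1_P$ is the all-ones vector of length $P$. Deleting the first row of $\mathbf A$ gives $\overline{\mathbf A}$, and deleting the last row gives $\underline{\mathbf A}$. The compound matrix $C_n(\mathbf A)$ lists the $n\times n$ minors of $\mathbf A$ in lexicographic order; it is empty if there are none. A matrix without columns counts as having full column rank.

### B. Matrix factorizations

**Property 1 (rank factorizations).** Let $\mathbf E$ and $\mathbf C$ have full column rank $Q$, and let $\mathbf E\mathbf C^{\mathrm T}=\hat{\mathbf E}\hat{\mathbf C}^{\mathrm T}$, where $\hat{\mathbf C}$ has at most $Q$ columns. Then $\hat{\mathbf C}=\mathbf C\mathbf H$ and $\mathbf E=\hat{\mathbf E}\mathbf H^{\mathrm T}$ for a nonsingular $Q\times Q$ matrix $\mathbf H$.

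Indeed, the product has rank $Q$, so the columns of $\mathbf C$ and of $\hat{\mathbf C}$ are two bases of its row space. This gives $\mathbf H$. The second equation follows by cancelling $\mathbf C^{\mathrm T}$.

**Property 2 (Cauchy–Binet).** $C_n(\mathbf A\mathbf B)=C_n(\mathbf A)\,C_n(\mathbf B)$; see, e.g., [10, Section 0.8].

## II. Decomposition in (rank-$P$ $\circ$ vector) terms

### A. Definition

Let $M=I_1\cdots I_N$ with $N\ge2$. We identify vectors in $\mathbb K^M$ with tensors of size $I_1\times\cdots\times I_N$. Such a vector has *rank at most $P$* if it is a sum of $P$ outer products $\mathbf u^{(1)}\circ\cdots\circ\mathbf u^{(N)}$.

Splitting the $N$ modes into a row set and a column set unfolds the tensor into a matrix. Each outer product unfolds to a matrix of rank at most one. Hence every unfolding of a tensor of rank at most $P$ has rank at most $P$.

**Definition 1.** A *flower decomposition* of $\mathbf X\in\mathbb K^{M\times K}$ is an expression $\mathbf X=\sum_{q=1}^Q\mathbf g_q\mathbf s_q^{\mathrm T}$ in which $\mathbf g_q$ has rank at most $P_q\ge1$.

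### B. Uniqueness

We first take $N=2$ and write $\mathbf g_q=\mathrm{vec}(\mathbf A_q\mathbf B_q^{\mathrm T})$, where $\mathbf A_q$ and $\mathbf B_q$ have $P_q$ columns. The following is [1, Theorem 3], which rests on [11, Theorem 4.1]. It is usually proved with an eigenvalue decomposition of generic mixtures of slices [12, Section 1.2.1]. Property 1 suffices.

**Theorem 1.** Consider a flower decomposition in which $\mathbf A=[\mathbf A_1\cdots\mathbf A_Q]$ and $\mathbf B=[\mathbf B_1\cdots\mathbf B_Q]$ have full column rank, and the $\mathbf s_q$ are nonzero and pairwise nonproportional. Every flower decomposition of $\mathbf X$ with at most $Q$ terms and $\sum_p\hat P_p\le\sum_qP_q$ has the same terms, up to order.

*Proof.* Reshape the columns of $\mathbf X$ into $I_1\times I_2$ matrices and place them side by side. The result is $\mathbf A\mathbf C^{\mathrm T}=\hat{\mathbf A}\hat{\mathbf C}^{\mathrm T}$, where $\mathbf C$ has blocks $\mathbf C_q=\mathbf s_q\otimes\mathbf B_q$ and hats refer to the second decomposition. Let $\boldsymbol\beta_j^{\mathrm T}$ be row $j$ of a left inverse of $\mathbf B$, and let $q(j)$ be the block containing column $j$. For every vector $\mathbf h$,

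$$(\mathbf I_K\otimes\boldsymbol\beta_j^{\mathrm T})\,\mathbf C\mathbf h=h_j\,\mathbf s_{q(j)}.\tag{1}$$

Thus $\mathbf C$ has full column rank, and Property 1 gives $\hat{\mathbf C}=\mathbf C\mathbf H$ and $\mathbf A=\hat{\mathbf A}\mathbf H^{\mathrm T}$.

For a column $\hat{\mathbf s}_p\otimes\hat{\mathbf b}=\mathbf C\mathbf h$ of $\hat{\mathbf C}$, (1) reads $(\boldsymbol\beta_j^{\mathrm T}\hat{\mathbf b})\hat{\mathbf s}_p=h_j\mathbf s_{q(j)}$. So $h_j\neq0$ forces $\hat{\mathbf s}_p$ to be a nonzero multiple of $\mathbf s_{q(j)}$. Each block column of $\mathbf H$ is therefore supported in a single block row.

Since $\mathbf H$ has no zero row and at most $Q$ block columns, it is block diagonal after reordering the terms. Writing $\mathbf H_q$ for its blocks, we obtain $\hat{\mathbf A}_q\hat{\mathbf C}_q^{\mathrm T}=\hat{\mathbf A}_q\mathbf H_q^{\mathrm T}\mathbf C_q^{\mathrm T}=\mathbf A_q\mathbf C_q^{\mathrm T}$ for every $q$. □

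In [1, Theorem 4], $N$ is arbitrary, and $[\mathbf s_1\cdots\mathbf s_Q]$ and all factor matrices $\mathbf U^{(n)}$ have full column rank. That result follows by taking $\mathbf A=\mathbf U^{(1)}$ and $\mathbf B=\mathbf U^{(N)}\odot\cdots\odot\mathbf U^{(2)}$. This $\mathbf B$ has full column rank because it consists of distinct columns of $\mathbf U^{(N)}\otimes\cdots\otimes\mathbf U^{(2)}$.

## III. Uniqueness of convolutive BSI

We state the model in Subsection III-A and its rank assumption in Subsection III-B. The main theorem follows in Subsection III-C.

### A. Blind system identification

Consider a noiseless FIR system of order $L$ with $M$ outputs and $R$ inputs $s_r[k]$, $1-L\le k\le K$. Its outputs at times $1,\dots,K$ form the matrix

$$\mathbf X=\sum_{l=0}^L\mathbf G^{(l)}\mathbf S^{(l)\mathrm T}=\mathbf G\mathbf S^{\mathrm T}.\tag{2}$$

Here $\mathbf G=[\mathbf G^{(0)}\cdots\mathbf G^{(L)}]$ has blocks of size $M\times R$, and $\mathbf S=[\mathbf S^{(0)}\cdots\mathbf S^{(L)}]$ has entries $s^{(l)}_{kr}=s_r[k-l]$. This block-Toeplitz structure means that

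$$\overline{\mathbf S}^{(l+1)}=\underline{\mathbf S}^{(l)},\qquad0\le l<L.\tag{3}$$

As in [1], let $\mathbf Z=[\overline{\mathbf S}^{(0)}\cdots\overline{\mathbf S}^{(L)}\ \underline{\mathbf S}^{(L)}]$. By (3), $\overline{\mathbf S}$ consists of the first $L+1$ blocks of $\mathbf Z$, and $\underline{\mathbf S}$ consists of the last $L+1$ blocks.

### B. Low-rank coefficient vectors

Assume that column $r$ of $\mathbf G^{(l)}$ has the form

$$\mathbf g_r^{(l)}=\sum_{p=1}^P\mathbf u_{pr}^{(1,l)}\circ\cdots\circ\mathbf u_{pr}^{(N,l)}.\tag{4}$$

**Definition 2.** Decomposition (2) is *essentially unique* if every decomposition $\mathbf X=\hat{\mathbf G}\hat{\mathbf S}^{\mathrm T}$ of the form (2), (4), with the same $R$, $L$, and $P$, satisfies

$$\hat{\mathbf G}^{(l)}=\mathbf G^{(l)}\mathbf D,\qquad\hat{\mathbf S}^{(l)}=\mathbf S^{(l)}\mathbf D^{-\mathrm T},\qquad0\le l\le L,\tag{5}$$

for one matrix $\mathbf D$ that is the product of a permutation matrix and a nonsingular diagonal matrix.

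Nothing else is assumed about the second decomposition. Definition 2 implies the weaker notion used in [1] for block-Toeplitz factorizations, where $\mathbf D$ may be any nonsingular matrix.

We now recall the matrix $\mathbf V$ of [1]. Collect the $RP$ vectors $\mathbf u_{pr}^{(n,l)}$, grouped by input, in $\mathbf U^{(n,l)}$. Fix splittings $\Gamma_w\cup\Upsilon_w$ of the modes, $1\le w\le W$, and put

$$\mathbf A^{(w,l)}=\bigodot_{n\in\Gamma_w}\mathbf U^{(n,l)},\qquad\mathbf B^{(w,l)}=\bigodot_{n\in\Upsilon_w}\mathbf U^{(n,l)}.$$

For $\mathbf d\in\mathbb K^R$, the $w$th unfolding of the mixture $\mathbf G^{(l)}\mathbf d$ is

$$\mathbf B^{(w,l)}\,\boldsymbol\Delta\,\mathbf A^{(w,l)\mathrm T},\qquad\boldsymbol\Delta=\mathrm{diag}(\mathbf d\otimes\mathbf 1_P).\tag{6}$$

Let $\mathbf m(\mathbf d)$ list the $\binom{R+P}{P+1}-R$ monomials of degree $P+1$ in $\mathbf d$ that are not pure powers. The matrix $C_{P+1}(\boldsymbol\Delta)$ is diagonal, and its diagonal entries are the products of $P+1$ diagonal entries of $\boldsymbol\Delta$. Each $d_r$ occurs only $P$ times in $\boldsymbol\Delta$, so each product is an entry of $\mathbf m(\mathbf d)$. The zero-one matrix $\mathbf P_{\mathrm{BTD}}$, for which [1] refers to [2], [4], records which entry:

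$$C_{P+1}(\boldsymbol\Delta)=\mathrm{diag}\big(\mathbf P_{\mathrm{BTD}}\,\mathbf m(\mathbf d)\big).\tag{7}$$

Finally, $\mathbf V$ is the vertical stack, over all $w$ and $l$, of

$$\mathbf V^{(w,l)}=\big(C_{P+1}(\mathbf A^{(w,l)})\odot C_{P+1}(\mathbf B^{(w,l)})\big)\mathbf P_{\mathrm{BTD}}.$$

### C. Block-Toeplitz structure

**Theorem 2 ([1, Theorem 5]).** Consider decomposition (2) with coefficient vectors (4). If $\mathbf G$, $\mathbf Z$, and $\mathbf V$ have full column rank, then the decomposition is essentially unique.

The statement in [1] also asks that an auxiliary matrix $\mathbf F$ have full column rank. We need neither that matrix nor that assumption.

*Proof.* Let $\mathbf X=\hat{\mathbf G}\hat{\mathbf S}^{\mathrm T}$ be a second decomposition.

*1) Change of basis.* Since $\overline{\mathbf S}$ consists of columns of $\mathbf Z$, the matrix $\mathbf S$ has full column rank. Property 1 gives $\hat{\mathbf S}=\mathbf S\mathbf H$ and $\mathbf G=\hat{\mathbf G}\mathbf H^{\mathrm T}$ with $\mathbf H$ nonsingular. Partition $\mathbf H$ into $R\times R$ blocks, with block columns $\mathbf H_0,\dots,\mathbf H_L$.

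*2) Delays.* Equation (3) for $\hat{\mathbf S}$ says that $\overline{\mathbf S}\mathbf H_{l+1}=\underline{\mathbf S}\mathbf H_l$, that is,

$$\mathbf Z\begin{bmatrix}\mathbf H_{l+1}\\\mathbf 0\end{bmatrix}=\mathbf Z\begin{bmatrix}\mathbf 0\\\mathbf H_l\end{bmatrix},\qquad0\le l<L.$$

Cancel $\mathbf Z$. Then $\mathbf H_{l+1}$ is $\mathbf H_l$ moved down by one block, with a zero block entering at the top, and the block that leaves at the bottom is zero. During the $L$ moves, every block of $\mathbf H_0$ leaves except its top block $\mathbf H_{00}$. Hence $\mathbf H=\mathbf I_{L+1}\otimes\mathbf H_{00}$, which is (5) with $\mathbf D=\mathbf H_{00}^{-\mathrm T}$.

*3) Ranks.* Let $\mathbf d$ be a column of $\mathbf D$. Each $\mathbf G^{(l)}\mathbf d$ is a column of $\hat{\mathbf G}$, so each matrix (6) has rank at most $P$. Property 2, equation (7), and the identity $\mathrm{vec}(\mathbf B\,\mathrm{diag}(\mathbf x)\mathbf A^{\mathrm T})=(\mathbf A\odot\mathbf B)\mathbf x$ give

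$$\mathbf 0=\mathrm{vec}\,C_{P+1}\big(\mathbf B^{(w,l)}\boldsymbol\Delta\mathbf A^{(w,l)\mathrm T}\big)=\mathbf V^{(w,l)}\mathbf m(\mathbf d)\qquad\text{for all }w,l.$$

Cancel $\mathbf V$. Then $\mathbf m(\mathbf d)=\mathbf 0$, and in particular $d_r^Pd_{r'}=0$ for $r\ne r'$. So every column of the nonsingular matrix $\mathbf D$ has exactly one nonzero entry, and $\mathbf D$ is a scaled permutation. □

### D. Comparison with earlier proofs

Each step above uses one of the three hypotheses to cancel a matrix. Table I shows what the steps replace.

**Table I.** The two routes to Theorem 2.

| Proof in [1] | Present proof |
|---|---|
| Obtain a block-Toeplitz basis $\mathbf T$ of the row space of $\mathbf X$ from a linear system, and show that it is unique up to mixing [2, Lemma 2.4] | One cancellation of $\mathbf Z$ |
| Form deconvolved data $\mathbf X(\mathbf T^{\mathrm T})^\dagger$ with a new unknown factor $\mathbf F$ | Not needed |
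| Pass to a coupled BTD [3] | Unfolding does not increase rank |
| Invoke uniqueness of the coupled BTD [2, Theorem II.3] | Cauchy–Binet and one cancellation of $\mathbf V$ |

The shortest alternative we can assemble from the literature replaces the last row by the argument of [7], [8], adapted to block terms. Step 3 is that argument, and we claim no novelty for it. That alternative still needs the deconvolution theory and the deconvolved data, followed by a separate change of basis for $\mathbf F$. Here Step 2 replaces those stages, and the change of basis from Step 1 serves throughout.

The longer route does yield an algebraic algorithm, which ours does not. We have not consulted the full texts of [2]–[6] and [9]. Our account of them, including the explicit form (7) of $\mathbf P_{\mathrm{BTD}}$, rests on [1], [12], and recollection. No result from them is used in the proofs.

## IV. Applications

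### A. A necessary and sufficient condition

Steps 1 and 2 do not use (4), so other coefficient models can be treated as well. Call $(\mathbf g_r^{(0)},\dots,\mathbf g_r^{(L)})$ the *response* of input $r$. The next result is the convolutive form of a criterion of [7]; see also [13, Theorem 2.4].

**Corollary 1.** Consider (2) with $\mathbf G$ and $\mathbf Z$ of full column rank, and any set $\mathcal F$ that contains the $R$ responses. The decomposition is essentially unique among those with $R$ inputs, order $L$, and responses in $\mathcal F$ if and only if

$$(\mathbf G^{(0)}\mathbf d,\dots,\mathbf G^{(L)}\mathbf d)\in\mathcal F\ \Longrightarrow\ \mathbf d\text{ has at most one nonzero entry}.\tag{8}$$

*Proof.* For sufficiency, use (8) in place of Step 3. Conversely, let $\mathbf d$ violate (8), with $d_r\ne0$. Replace column $r$ of $\mathbf I_R$ by $\mathbf d$ to obtain a nonsingular $\mathbf D$. Then (5) defines a decomposition with responses in $\mathcal F$. This $\mathbf D$ is not a scaled permutation, and no other matrix satisfies (5), because $\mathbf G^{(0)}$ has full column rank. □

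For instance, $\mathcal F$ may impose a different rank bound at each delay.

### B. Generic systems

In [1, Table III], the hypotheses of Theorem 2 are checked numerically on random systems. Uniqueness for those sizes can be proved without forming $\mathbf V$, by using the rank condition of [12, Theorem 1.5].

**Corollary 2.** Suppose that

$$R(L+1)\le M,\qquad R(L+2)\le K-1,\qquad P<I_1,\qquad RP\le M/I_1.$$

Then (2), (4) is essentially unique for almost all factor vectors and inputs.

*Proof.* Put $\mathbf A=\mathbf U^{(1,0)}=[\mathbf A_1\cdots\mathbf A_R]$ and $\mathbf B=\mathbf U^{(N,0)}\odot\cdots\odot\mathbf U^{(2,0)}$. We claim that, almost everywhere, $\mathbf G$, $\mathbf B$, and $\mathbf Z$ have full column rank and $\mathrm{rank}[\mathbf A_r\ \mathbf A_{r'}]>P$ for all $r\ne r'$.

Each condition holds wherever a suitable minor, a polynomial in the parameters, is nonzero. One example per condition therefore suffices. The columns of $\mathbf G$, or of $\mathbf B$, can be made distinct unit vectors. The matrix $[\mathbf A_r\ \mathbf A_{r'}]$ is unconstrained and has more than $P$ rows and columns. If $s_r$ is a unit impulse at time $2+(r-1)(L+2)$, then the columns of $\mathbf Z$ are distinct unit vectors. This proves the claim.

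Now let $d_rd_{r'}\ne0$ with $r\ne r'$. The unfolding $\mathbf B\boldsymbol\Delta\mathbf A^{\mathrm T}$ of $\mathbf G^{(0)}\mathbf d$ has the same rank as $\mathbf A\boldsymbol\Delta$, which is at least $\mathrm{rank}[\mathbf A_r\ \mathbf A_{r'}]>P$. Hence (8) holds for the model (4). □

For $I_1=I_2=I_3=10$, $K=100$, and $P\le3$, Corollary 2 allows $R=33$, $24$, and $19$ for $L=1$, $2$, and $3$, respectively. These are the values reported in [1].

## V. Conclusion

We gave a self-contained proof of the main uniqueness theorem of [1] for noiseless FIR systems with $\mathbf G$, $\mathbf Z$, and $\mathbf V$ of full column rank. The first condition produces a change of basis between any two decompositions, the second prevents it from mixing delays, and the third prevents it from mixing inputs. When the first two conditions hold, the same argument gives an exact uniqueness criterion for any model of the coefficients.
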